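# Optimal Delay and Critical Sampling Proportion in Bayesian Multiple Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center must detect a change point in each of $K$ data streams with false discovery rate (FDR) at most $\alpha$, and may poll only a proportion $q$ of the active streams in each time slot. The S-MAP and IS-MAP procedures of Nitzan, Halme and Koivunen poll the streams that are most likely to have changed. Their average detection delay (ADD) was known to lie between the delay with all observations and the delay with none. For geometric priors, we determine the ADD of both procedures and the smallest ADD of any procedure. All three are given by one explicit formula as $\alpha\to0$ and $K\to\infty$, at any relative speed and uniformly as the changes become rare. The formula has a phase transition at a critical proportion. For sufficiently rare changes, the communication constraint costs only a bounded number of slots, for every $K$. For a fixed network and prior we obtain the exact first-order constants, which show that both procedures can be strictly suboptimal in a small network.

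## I. Introduction

Networks that monitor a power grid, a radio band or an environment often have more sensors than can report at once. When each sensor has its own change point, the fusion center (FC) must decide both where to look and when to raise each alarm.

For one fully observed stream, the optimal Bayesian rule is due to Shiryaev [2]. Its delay at false alarm probability $\alpha$ is asymptotically $|\log\alpha|/(D+d)$ [3]. Here $D$ is the Kullback–Leibler divergence, $\rho$ is the parameter of the geometric prior, and $d=|\log(1-\rho)|$. Fully observed parallel streams under the FDR and related criteria are treated in [4]–[7]; see [8] for a survey.

Sampling constraints have mostly been analyzed for a single alarm. In [9], pre-change observations are skipped at no first-order cost. In [10], randomly arriving sampling rights lead to a delay of the above form, with $D$ multiplied by the sampling rate. In [11], second-order optimality is proved when one of a fixed number of streams is observed at a time. Doss and Zhu [12] recently showed that polling the largest posterior attains the single-stream delay bound up to a constant. Their result concerns one observation per slot and one stream that changes at time zero, and the constant depends on $K$ and $\rho$. They mention small $\rho$ and later changes as topics for further research. For testing without change points, budgets that preserve the full-sampling performance are found in [13], and successive declaration times are optimized in [14].

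We study the model of Nitzan, Halme and Koivunen [1], in which every stream changes and the changed streams compete for the channel. Their main delay result [1, Theorem 3] states that, for fixed $K$ and $\rho$, the S-MAP and IS-MAP procedures satisfy
$$\frac{|\log\alpha|}{D+d}(1+o(1))\le \mathrm{ADD}\le\frac{|\log\alpha|}{d}(1+o(1)).\tag{1}$$
Neither side depends on $q$, and their ratio is unbounded as $\rho\to0$. The refinement in [1, Proposition 4] rests on unverified assumptions about the sampling intervals and contains an unknown constant. To our knowledge, (1) has remained the best unconditional result for this model.

Our contributions, under a second moment assumption on the log-likelihood ratio, are the following.

1. We replace (1) by matching nonasymptotic bounds that are uniform in $K$, $\alpha$ and $\rho$. The lower bound covers all procedures, so S-MAP and IS-MAP are asymptotically optimal in large networks.
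2. We identify the critical proportion below which the constraint increases the first-order delay. Above it, and for fixed $\rho$, we give conditions for optimality up to an additive constant.
3. In the regime of (1), we find the exact constant of both procedures and the optimal constant, for every $K$ and $q$. The two can differ.

Section II sets up the problem and Section III establishes two properties of the procedures. Sections IV and V contain the ADD analysis. An example and conclusions follow in Sections VI and VII.

## II. Bayesian problem formulation

The streams $\{X_n^{(k)}\}_{n\ge1}$, $k\in[K]$, are independent. Stream $k$ has a change point $t_k$ with $\mathrm P(t_k=m)=\rho(1-\rho)^{m-1}$, $m\ge1$. Given $t_k$, its observations are independent, with density $f_0$ for $n<t_k$ and $f_1$ for $n\ge t_k$. We assume that the two laws are distinct and mutually absolutely continuous, and that $\ell=\log(f_1/f_0)$ satisfies $\mathrm E_1\ell^2<\infty$. Put
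$$D=\mathrm E_1\ell,\qquad\sigma^2=\mathrm{Var}_1\ell,\qquad\beta=\mathrm E_0e^{\ell/2}=\mathrm E_1e^{-\ell/2}<1,$$
$$a=|\log\alpha|,\qquad L=|\log(\alpha\rho)|,\qquad\tau=\frac{L}{D+d},\qquad n_q=\frac{|\log(1-q)|}{d}.$$

We fix $q,\rho_0\in(0,1)$ and assume $\rho\le\rho_0$. The letter $C$ denotes constants that depend only on $f_0,f_1,q,\rho_0$, and subscripts show any further dependence. Note that $\rho\le d\le C\rho$, $\tau\ge1/C$ and $d\,\mathrm E(t_k-1)\le1$.

Let $\mathcal F_n$ be generated by the data received up to slot $n$ and any independent randomization. A *procedure* declares stream $k$ at a stopping time $T_k\ge1$. The stream is *active* in slot $n$ if $T_k\ge n$, and $K_n$ is the number of active streams. In slot $n$ the FC polls an $\mathcal F_{n-1}$-measurable set $s_n$ of at most $\lceil qK_n\rceil$ active streams.

For variables indexed by the streams, write $\langle x\rangle=K^{-1}\sum_k\mathrm Ex_k$. Then $\mathrm{ADD}=\langle(T-t)^+\rangle$. Only procedures with finite ADD need be considered. They declare every stream, so $\mathrm{FDR}=\mathrm EV/K$, where $V=\#\{k:T_k<t_k\}$. Let $\mathrm{ADD}^*$ be the infimum of the ADD over all procedures with $\mathrm{FDR}\le\alpha$.

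Set $\ell_n^{(k)}=\ell(X_n^{(k)})\mathbf 1\{k\in s_n\}$. Let $\lambda_n^{(k)}$ and $\Lambda_n^{(k)}$ be the odds of $\{t_k\le n\}$ given $\mathcal F_{n-1}$ and $\mathcal F_n$, respectively. Then $\Lambda_0^{(k)}=0$ and
$$\lambda_n^{(k)}=e^d(\Lambda_{n-1}^{(k)}+\rho),\qquad\Lambda_n^{(k)}=\lambda_n^{(k)}e^{\ell_n^{(k)}}.\tag{2}$$
The likelihood factorizes over the streams and the prior is memoryless, which gives two standard facts.

- **(F1)** Given $\mathcal F_{n-1}$, the change points are independent.
- **(F2)** Given $\mathcal F_{n-1}$ and $(t_j\wedge n)_{j\in[K]}$, the streams with $t_k\ge n$ change in slot $n$ independently, each with probability $\rho$.

Let $U_k=(T_k-t_k+1)^+$, so that $\mathrm{ADD}\le\langle U\rangle\le\mathrm{ADD}+1$. Let $N_k$ be the number of post-change observations received from stream $k$, and $S_k$ the sum of their log-likelihood ratios. Polling is predictable, so these ratios are the first $N_k$ terms of an i.i.d. sequence, and Wald's identities give
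$$\mathrm ES_k=D\,\mathrm EN_k,\qquad\mathrm E(S_k-DN_k)^2=\sigma^2\mathrm EN_k.\tag{3}$$

We also use the usual change of measure (cf. [3]). Put $Z_k(n)=dn+\sum_{i=t_k}^n\ell_i^{(k)}$ and $Z_k=Z_k(T_k)=dT_k+S_k$. Let $\mathrm P_\infty$ be the law under which stream $k$ never changes. For $\mathcal A\in\mathcal F_n$,
$$\mathrm E[e^{-Z_k(n)};\mathcal A]=e^{-dn}\mathrm P_\infty(\mathcal A)=\mathrm P(\mathcal A,\ t_k>n).$$
Consequently,
$$\langle e^{-Z}\rangle=\mathrm{FDR},\qquad\mathrm Ee^{-Z_k(n)}=e^{-dn}.\tag{4}$$

## III. The S-MAP and IS-MAP detection procedures

Both procedures of [1] poll the $\lceil qK_n\rceil$ active streams with the largest posterior probabilities of a change. IS-MAP declares a stream when its posterior reaches $1-\alpha$. S-MAP, after $R$ earlier declarations, finds the largest $i$ for which the $i$th largest active posterior is at least $1-(R+i)\alpha/K$. If such an $i$ exists, it declares the top $i$ streams.

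We call either one a *MAP procedure* and use only the following properties.

- **(P1)** Exactly $\lceil qK_n\rceil$ streams are polled. They have the largest $\lambda_n^{(k)}$ among the active streams.
- **(P2)** A stream declared in slot $n$ has posterior at least $1-\alpha$, and at least that of every stream that stays active.
- **(P3)** If $R$ streams have been declared by the end of slot $n\ge0$, the $i$th largest remaining $\Lambda_n^{(k)}$ is less than $K/((R+i)\alpha)$.

By (P2), $\mathrm P(T_k<t_k)\le\alpha$, which gives the FDR control proved in [1].

Put $Y_k=S_k+dU_k$. Let $w=\langle U-N\rangle$ be the mean number of slots that a changed active stream spends unpolled. Our first proposition is an overshoot bound in the spirit of Lorden [15], allowing for adaptive polling and the moving thresholds of S-MAP.

**Proposition 1.** *A MAP procedure has $\langle U\rangle<\infty$ and $\langle(Y-L)^+\rangle\le C$. Hence, by (3),*
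$$(D+d)\langle U\rangle-Dw\le L+C,\qquad\langle N\rangle\le\tau+C.\tag{5}$$

*Proof.* See Appendix A. ∎

It remains to control $w$. Among the streams active in slot $n$, let $Q_n$ count those with $t_k\le n$ and $B_n$ those with $t_k>n$. Let $W_n$ count the changed ones that are not polled, and $A_n$ the unchanged ones that are polled. Thus $\sum_n\mathrm EQ_n=K\langle U\rangle$ and $\sum_n\mathrm EW_n=Kw$. By (P1),
$$W_n-A_n=Q_n-\lceil qK_n\rceil\le(1-q)Q_n-qB_n.\tag{6}$$
An FC that knew the change points could keep $A_nW_n=0$. The next result shows that MAP polling comes close to this.

**Proposition 2.** *For a MAP procedure, with $0/0=0$,*
$$\frac1K\sum_n\mathrm E\min\{A_n,W_n\}\le\frac C{\sqrt\rho},\tag{7}$$
$$\frac1K\sum_n\mathrm E\frac{A_nW_n}{B_n}\le C(1+\sqrt w).\tag{8}$$

*Proof.* See Appendix B. ∎

The constant in (8) stays bounded as $\rho\to0$. Its proof uses a quadratic potential over pairs of unchanged streams. Quadratic potentials are a standard tool for max-weight scheduling [16].

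## IV. Uniform ADD analysis

Define
$$\Psi=\tau+\frac{(1-q)D}{qD+d}(\tau-n_q)^+=\max\left\{\frac{L}{D+d},\ \frac{L-(1-q)Dn_q}{qD+d}\right\}.$$

**Theorem 3.** *Let $\mathrm{ADD}$ be any one of $\mathrm{ADD}^*$, $\mathrm{ADD}_{\text{S-MAP}}$ and $\mathrm{ADD}_{\text{IS-MAP}}$. The following hold for all $K\ge1$, $\alpha\in(0,1)$ and $\rho\in(0,\rho_0]$.*

*(i) Without further conditions,*
$$|\mathrm{ADD}-\Psi|\le C\left(\sqrt\tau+\alpha\tau+\frac\tau{\sqrt K}\right).$$

*(ii) If $\tau\le(1-\delta)n_q$ for some $\delta\in(0,1)$, then*
$$|\mathrm{ADD}-\tau|\le C_\delta\left(1+\alpha\tau+\frac{\rho\tau^2}K\right).$$

*(iii) With constants that may depend on $\rho$,*
$$\frac{a}{qD+d}-C_\rho\left(1+\frac aK\right)\le\mathrm{ADD}\le\frac a{qD+d}+C_\rho.$$

*Proof.* See Appendix C. ∎

Since $\Psi\ge\tau$, part (i) gives $\mathrm{ADD}/\Psi\to1$ whenever $\alpha\to0$ and $K\to\infty$, uniformly in $\rho\le\rho_0$. Both procedures are therefore asymptotically optimal.

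The two branches of $\Psi$ meet at the critical proportion
$$q_c=1-(1-\rho)^\tau,$$
which is the prior probability of a change within one full-observation delay. For $q\ge q_c$, the constraint has no first-order cost. For $q<q_c$, changed streams queue for the channel, and the second term of $\Psi$ is the resulting extra delay.

Part (ii) does not require a large network. If $\alpha\to0$ and $\rho a\to0$, it gives first-order optimality uniformly in $K\ge1$. If $\rho=\alpha^c$ with $c>0$, its error is bounded as $\alpha\to0$. The lower bound in (ii) also applies to an FC that sees all the data, so the constraint then costs a bounded number of slots. For fixed $\rho$, part (iii) gives optimality up to an additive constant whenever $K\ge a$.

**Remark 1.** If the polled set is chosen uniformly at random, then $\mathrm E(Q_n-W_n)\le q\,\mathrm EQ_n+1$. Inequality (13) below, with $H=\lceil a/d\rceil$, then gives $\liminf_{K\to\infty}\mathrm{ADD}\ge a/(qD+d)-C$ for any declaration rule with $\mathrm{FDR}\le\alpha$. So when $|\log\rho|\ll a\ll1/\rho$, random polling of a large network is asymptotically at least $1/q$ times slower than MAP polling.

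## V. ADD analysis for a fixed number of streams

We now return to the regime of (1). For $0\le i<j\le K$, put
$$m_i=\lceil q(K-i)\rceil,\qquad c_{ij}=(j-i)d+D\min\{j-i,m_i\}.$$
For $z=(z_0,\dots,z_{K-1})$, consider the objective $F(z)=K^{-1}\sum_i(K-i)z_i$ and the constraints
$$\sum_{i<j}c_{ij}z_i\ge j,\qquad j=1,\dots,K.\tag{9}$$
Here $az_i$ represents the time during which exactly $i$ streams have been declared.

Let $\gamma_K^*$ be the minimum of $F$ over $z\ge0$ satisfying (9). The system is triangular with diagonal entries $D+d$, so a unique $z^\circ$ makes every constraint an equality. Let $\gamma_K=F(z^\circ)$.

**Theorem 4.** *Fix $K$, $q$ and $\rho$. As $\alpha\to0$, both MAP procedures satisfy*
$$\mathrm{ADD}=\gamma_K\,a+O(\sqrt a),$$
*while $\mathrm{ADD}^*=\gamma_K^*\,a\,(1+o(1))$.*

*Proof.* See Appendix D. ∎

By Theorem 3(iii), both constants are within $C_\rho/K$ of $1/(qD+d)$, but they need not be equal. Take $K=4$ and $q=1/2$, put $\omega=D/(D+d)$, and measure $z$ in units of $1/(D+d)$. The constraints become
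$$z_0\ge1,\qquad2z_0+z_1\ge2,\qquad(3-\omega)z_0+2z_1+z_2\ge3,$$
$$(4-2\omega)z_0+(3-\omega)z_1+(2-\omega)z_2+z_3\ge4.$$
Here $z^\circ=(1,0,\omega,\omega^2)$. The point $(1,\omega/2,0,\omega(1+\omega)/2)$ is feasible. Adding the constraints with weights $\omega(1+\omega)/2,\ 0,\ \omega/2,\ 1$ shows that it is optimal. Therefore
$$\gamma_4^*=\frac{1+\omega/2+\omega^2/8}{D+d}<\frac{1+\omega/2+\omega^2/4}{D+d}=\gamma_4.$$
The optimal schedule finishes the second and third streams together, and so keeps two observations per slot for longer.

## VI. Numerical example

The Gaussian experiment of [1] has $D=1/2$ and $\rho=0.01$. For $q=1/2$, the formulas above give these coefficients of $|\log\alpha|$.

| Quantity | Coefficient |
|---|---|
| Lower bound in (1) | 1.96 |
| Optimum, $K=4$ | 3.16 |
| S-MAP and IS-MAP, $K=4$ | 3.39 |
| Optimum, S-MAP and IS-MAP, $K\to\infty$ | 3.85 |
| Upper bound in (1) | 99.5 |

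At the level $\alpha=0.1$ used in [1], we have $\tau\approx13.5$ and $q_c\approx0.13$. The simulations in [1] show little increase in the ADD as $q$ falls from 1 to 0.3, in line with Theorem 3(ii). This comparison is only qualitative, because that $\alpha$ is not small.

## VII. Conclusion

We determined the delay of S-MAP and IS-MAP and the optimal delay under a proportional polling constraint. The procedures are asymptotically optimal in large networks, and in networks of any size when changes are sufficiently rare. For a fixed network and prior, a schedule obtained from a linear program can be strictly better. Our constants depend on $q$, and we do not claim that the error terms are sharp. The limit $q\to0$ and non-geometric priors remain open.

## Appendix A. Proof of Proposition 1

Let $Y_k(n)=\sum_{i=t_k}^n(\ell_i^{(k)}+d)$, so that $Y_k=Y_k(T_k)$. By (2),
$$\Lambda_n^{(k)}\ge\rho e^{Y_k(n)},\qquad n\ge t_k.\tag{10}$$
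If $U_k>i\ge1$, then (P3) and (10) give $Y_k(t_k+i-1)<L+\log K$. Since $\mathrm Ee^{-Y_k(t_k+i-1)}=e^{-id}$, Markov's inequality gives $\mathrm P(U_k>i)\le Ke^{L-id}$. Thus $\langle U\rangle<\infty$.

For $j\in\mathbb Z$, call a slot $n\ge t_k$ a *$j$-visit* of stream $k$ if $k\in s_n$ and $Y_k(n-1)-L\in[j,j+1)$. Count observations from the first $j$-visit onward. The $(i+1)$th can occur at a $j$-visit only if the first $i$ log-likelihood ratios sum to less than 1. This has probability at most $e^{1/2}\beta^i$. The expected number of $j$-visits is therefore at most $C_0=e^{1/2}/(1-\beta)$.

Let $\mathcal A_{kj}=\{U_k\ge1,\ Y_k(T_k-1)-L\in[j,j+1)\}$. On this event,
$$(Y_k-L)^+\le d+(j+1+\ell_{T_k}^{(k)})^+,\tag{11}$$
while $(Y_k-L)^+=0$ if $U_k=0$.

For $j\le-1$, the last term of (11) vanishes unless $T_k$ is a $j$-visit. Its total expectation over these $j$ is at most $C_0\sum_{i\ge0}\mathrm E_1(\ell-i)^+\le C$.

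For $j\ge0$, give the streams ranks $r_k\in[K]$ in order of declaration. Order streams declared in the same slot $n$ by decreasing $\Lambda_{n-1}^{(k)}$. By (P3), $\Lambda_{T_k-1}^{(k)}<K/(r_k\alpha)$. On $\mathcal A_{kj}$ we have $T_k>t_k$, and (10) gives $\Lambda_{T_k-1}^{(k)}\ge e^j/\alpha$. Hence $r_k<Ke^{-j}$, so
$$\frac1K\sum_k\mathrm P(\mathcal A_{kj})\le e^{-j}.$$
The bound on visits gives $\mathrm E[(\ell_{T_k}^{(k)})^2;\mathcal A_{kj}]\le C_0\mathrm E_1\ell^2$. By the Cauchy–Schwarz inequality, the last term of (11) contributes at most $(j+1)e^{-j}+Ce^{-j/2}$ to the average over $k$. This is summable over $j\ge0$, which completes the proof. ∎

## Appendix B. Proof of Proposition 2

All potentials below are integrable, because $\mathrm E[\lambda_n^{(k)};t_k>n]=\mathrm E[\Lambda_n^{(k)};t_k>n]=\mathrm P(t_k\le n)$.

### A. Proof of (7)

Fix a stream $k$ and $\theta>0$. Put $g(x)=\log(1+x/\theta)$ and $\phi_n=\mathrm E[g(\Lambda_n^{(k)});t_k>n]$. Concavity gives $(1-\rho)g(\lambda_n^{(k)})\le g(\Lambda_{n-1}^{(k)})+\rho/\theta$. By (F2),
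$$\mathrm E[g(\lambda_n^{(k)});t_k>n]\le\phi_{n-1}+(\rho/\theta)\,\mathrm P(t_k\ge n).$$
Polling an unchanged stream with odds $\lambda$ lowers the conditional mean of $g$ by
$$\kappa(u)=-\mathrm E_0\log(1-u+ue^\ell),\qquad u=\frac{\lambda}{\lambda+\theta}.$$
The function $\kappa$ is convex, vanishes at 0 and is positive on $(0,1)$, so it is increasing. Summing over $n$, with $\phi_0=0\le\phi_n$, yields
$$\sum_n\mathrm P(k\in s_n,\ t_k>n,\ \lambda_n^{(k)}\ge\theta)\le\frac1{\kappa(1/2)\,\theta}.$$
By the definition of the odds,
$$\sum_n\mathrm P(t_k\le n,\ \lambda_n^{(k)}<\theta)\le\theta\sum_n\mathrm P(t_k>n)\le\frac\theta\rho.$$
By (P1), in each slot either all polled streams have $\lambda_n^{(k)}\ge\theta$, or all unpolled active streams have $\lambda_n^{(k)}<\theta$. The left side of (7) is thus at most the sum of the last two bounds. Take $\theta=\sqrt\rho$.

### B. Proof of (8)

Let $\mathcal B_n=\{k:T_k\ge n,\ t_k>n\}$ and $\mathcal B_n'=\{k:T_k>n,\ t_k>n\}$. Put $x_{nk}=(\lambda_n^{(k)})^{1/2}$, $y_{nk}=(\Lambda_n^{(k)})^{1/2}$ and
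$$\xi_n=\sum_{k\in\mathcal B_n\cap s_n}x_{nk},\qquad\eta_n=\sum_{k\in\mathcal B_n\setminus s_n}x_{nk},\qquad v_n=\mathrm E\sum_{k\in\mathcal B_n'}y_{nk}.$$

The ratio $A_nW_n/B_n$ is the sum of $\mathbf 1\{t_i>n,\ t_j\le n\}/|\mathcal B_n\setminus\{j\}|$ over polled $i$ and unpolled active $j$. By (F1), its expectation is unchanged if $\mathbf 1\{t_j\le n\}$ is replaced by $\lambda_n^{(j)}\mathbf 1\{t_j>n\}$. By (P1), $\lambda_n^{(j)}\le x_{ni}x_{nj}$. Also $B_n-1\ge B_n/2$ when $i,j\in\mathcal B_n$. Hence
$$\mathrm E[A_nW_n/B_n]\le2\,\mathrm E[\xi_n\eta_n/B_n].$$

Define the potential
$$\Phi(\mathcal I,x)=\frac1{|\mathcal I|}\sum_{i,j\in\mathcal I,\ i\ne j}x_ix_j,$$
with $\Phi=0$ if $|\mathcal I|\le1$. We follow it through the three steps of a slot.

*Changes.* Condition as in (F2), with $|\mathcal B_{n-1}'|=b\ge2$. For distinct $i,j\in\mathcal B_{n-1}'$, symmetry gives
$$\mathrm E\frac{\mathbf 1\{i,j\in\mathcal B_n\}}{B_n}=\frac{\mathrm E(B_n-1)^+}{b(b-1)}\le\frac{1-\rho}b.$$
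The inequality holds because $(B_n-1)^+$ is at most the number of unchanged streams among any fixed $b-1$ members. Since $\sqrt{1-\rho}\,x_{nk}\le y_{n-1,k}+\sqrt\rho$, we obtain
$$\mathrm E\Phi(\mathcal B_n,x_n)\le\mathrm E\Phi(\mathcal B_{n-1}',y_{n-1})+2\sqrt\rho\,v_{n-1}+\rho Ke^{-d(n-1)}.$$

*Polling.* Given $\mathcal F_{n-1}$ and the change points, each polled coordinate in $\mathcal B_n$ is multiplied by an independent factor of mean $\beta$. Thus
$$\mathrm E\Phi(\mathcal B_n,y_n)\le\mathrm E\Phi(\mathcal B_n,x_n)-2(1-\beta)\,\mathrm E[\xi_n\eta_n/B_n].$$

*Declarations.* Adjoin to $b$ nonnegative numbers $y_i$ a number $y\ge\max_i y_i$. Their sum over ordered pairs grows by $2y\sum_iy_i$, which is at least $1/b$ of its old value. So $\Phi$ does not decrease. By (P2), it follows that $\Phi(\mathcal B_n',y_n)\le\Phi(\mathcal B_n,y_n)$.

The potential is nonnegative and starts at zero. Summing the three steps over $n$ gives
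$$2(1-\beta)\sum_n\mathrm E[\xi_n\eta_n/B_n]\le K+2\sqrt\rho\sum_nv_n.$$

It remains to bound $\sum_nv_n$. The same steps, applied to the sum of the coordinates, give
$$\mathrm E(\xi_n+\eta_n)\le v_{n-1}+\sqrt\rho\,Ke^{-d(n-1)},\qquad v_n\le\mathrm E(\beta\xi_n+\eta_n).$$
Therefore $(1-\beta)\sum_n\mathrm E\xi_n\le K/\sqrt\rho$. Moreover, $\mathrm E\sum_{k\in\mathcal B_n\setminus s_n}\lambda_n^{(k)}=\mathrm EW_n$, so the Cauchy–Schwarz inequality gives
$$\sum_n\mathrm E\eta_n\le\Big(\sum_n\mathrm EB_n\Big)^{1/2}\Big(\sum_n\mathrm EW_n\Big)^{1/2}\le K\sqrt{w/\rho}.$$
Hence $\sqrt\rho\sum_nv_n\le CK(1+\sqrt w)$, which proves (8). ∎

## Appendix C. Proof of Theorem 3

It suffices to prove the lower bounds for every procedure with $\mathrm{FDR}\le\alpha$, and the upper bounds for a MAP procedure. Write $\mathcal E=\sqrt\tau+\alpha\tau+\tau/\sqrt K$. Let $M_n=\#\{k:t_k>n\}$, so that $M_n=K$ for $n\le0$.

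### A. Lower bounds

First reveal all observations to the FC. Fix a stream and drop its index. With $G_n=\sum_{i\le n}(\ell(X_i)+d)$, its full-data odds are $\hat\Lambda_n=\rho\sum_{m\le n}e^{G_n-G_{m-1}}$. They satisfy $\mathrm E[1/\hat\Lambda_T;\,t\le T]=\mathrm P(T<t)$.

Let $\Gamma=\sum_{m\ge1}e^{G_{t-1}-G_{m-1}}\ge1$. On $\{t\le T\}$ we have $\hat\Lambda_T\le\rho\Gamma e^{G_T-G_{t-1}}$. Since $\log x\ge-1/x$, on this event
$$G_T-G_{t-1}\ge L-\frac1{\alpha\hat\Lambda_T}-\log\Gamma.$$
With $p_m=\mathrm P(t=m)$, subadditivity of the square root gives
$$\mathrm E\sqrt\Gamma\le\sum_{m,m'}\sqrt{p_mp_{m'}}\,\beta^{|m-m'|}\le\frac{1+\beta}{1-\beta},$$
so $\mathrm E\log\Gamma\le C$. By Wald's identity, $\mathrm E[G_T-G_{t-1};\,t\le T]=(D+d)\mathrm EU$. Averaging over the streams yields
$$\langle U\rangle\ge(1-\alpha)\tau-C.\tag{12}$$
This proves the lower bound in (ii), and the one in (i) when $\tau\le n_q$.

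Next we use the polling constraint. Fix an integer $H\ge1$. Apply $z\ge c-e^{c-z}$ to $z=Z_k(T_k\wedge H)$, with $c=a$ on $\{T_k\le H\}$ and $c=\min\{a,dH\}$ otherwise. By (4) and Markov's inequality,
$$\langle Z(T\wedge H)\rangle\ge a-2-(a-dH)^+\langle T\rangle/H.$$
Wald's identity and $d\langle T\rangle\le d\langle U\rangle+1$ then give
$$d\langle U\rangle+\frac DK\sum_{n\le H}\mathrm E(Q_n-W_n)\ge a-3-(a-dH)^+\frac{\langle T\rangle}H.\tag{13}$$
The number $Q_n-W_n$ of polled changed streams is at most $\min\{Q_n,qK_n+1\}$. Hence
$$Q_n-W_n\le qQ_n+1+\min\{(1-q)(K-M_n),\ qM_n\}.$$
Use the first entry of the minimum for $n\le n_1=\lceil n_q\rceil$ and the second afterwards. The sum of their expectations, divided by $K$, is
$$(1-q)n_1+\frac{1-\rho}\rho\big(e^{-dn_1}-(1-q)\big)\le(1-q)n_1.$$
Substituting in (13),
$$(qD+d)\langle U\rangle\ge a-(1-q)Dn_q-C-\frac{DH}K-(a-dH)^+\frac{\langle T\rangle}H.\tag{14}$$
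The choice $H=\lceil a/d\rceil$ proves the lower bound in (iii).

If $\tau>n_q$, then $1/\rho\le C\tau$, so $L-a\le C\sqrt\tau$. We may assume $\langle U\rangle\le\Psi\le\tau/q$, and then $\langle T\rangle\le C\tau$. Taking $H=\lceil\tau\sqrt K\rceil$ in (14) gives $\langle U\rangle\ge\Psi-C\mathcal E$.

### B. Upper bound in (iii)

By (6),
$$W_n\le\min\{A_n,W_n\}+\big((1-q)Q_n-qB_n\big)^+.\tag{15}$$
With (7), this gives $w\le(1-q)\langle U\rangle+C/\sqrt\rho$. Then (5) gives $(qD+d)\langle U\rangle\le L+C/\sqrt\rho$, as required.

For the other two upper bounds we split the changed streams by age. For an integer $h\ge0$, let $J_n=M_{n-h}-M_n$ count the changes in the last $h$ slots. Let $O_n$ count the active streams with $t_k\le n-h$. Then
$$Q_n\le J_n+O_n,\qquad\sum_n\mathrm EO_n=K\langle(U-h)^+\rangle.\tag{16}$$

### C. Upper bound in (ii)

Here constants may depend on $\delta$. Take $h=\lfloor(1+\delta)\tau\rfloor\le(1-\delta^2)n_q$. Define $\varepsilon\in(0,q/3)$ by $q-3\varepsilon=1-(1-q)^{1-\delta^2}$. Then
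$$p:=1-e^{-dh}\le\min\{q-3\varepsilon,\ \rho h\}.$$

*Old changes.* Let $\mu=(D+d)/(1+\delta)$. Let $\chi_1,\chi_2,\dots$ be the i.i.d. sequence of post-change log-likelihood ratios of stream $k$. Then
$$\mu N_k\le Y_k+\sup_{m\ge0}\sum_{i\le m}(\mu-d-\chi_i).$$
Kingman's inequality [17] states that a random walk whose increments have mean $-c<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2c)$. Since $L/\mu=(1+\delta)\tau$, Proposition 1 now gives $\langle(N-h)^+\rangle\le C$. Therefore
$$\langle(U-h)^+\rangle\le w+C.\tag{17}$$

*Overloaded slots.* Call slot $n$ *overloaded* if
$$A_n\le\varepsilon B_n,\qquad W_n\ge1,\qquad(1-q)J_n>(q-\varepsilon)B_n.$$
In every slot,
$$W_n\le\frac{A_nW_n}{\varepsilon B_n}+(1-q)O_n+J_n\mathbf 1\{n\text{ overloaded}\}.\tag{18}$$
Indeed, the first term suffices if $A_n>\varepsilon B_n$, and otherwise (18) follows from (6) and (16).

An overloaded slot has $Q_n\ge2$. Otherwise the only changed active stream is unpolled, and $A_n=\lceil qK_n\rceil>\varepsilon B_n$. Also, pathwise and for every $v\ge0$,
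$$\sum_nJ_n\mathbf 1\{M_{n-h}\le v\}\le hv,\tag{19}$$
because at most $v$ streams are counted, each in at most $h$ slots.

We bound the expected sum of $J_n$ over overloaded slots in three cases.

*Case 1: $J_n\le(q-2\varepsilon)M_{n-h}$.* Since $B_n\ge M_{n-h}-J_n-V$, overload implies $J_n+V>(q-\varepsilon)M_{n-h}$. Hence $M_{n-h}<V/\varepsilon$. By (19), the expected contribution is at most $Kh\alpha/\varepsilon$.

*Case 2: $J_n>(q-2\varepsilon)M_{n-h}$ and $J_n\ge2$.* Given $M_{n-h}=b\ge2$, the count $J_n$ is binomial with success probability at most $p$. Using $J_n\le J_n(J_n-1)$ and Hoeffding's inequality, its conditional expected contribution is at most
$$b^2p^2\,\mathrm P\big(2+\mathrm{Bin}(b-2,p)>(q-2\varepsilon)b\big)\le Cb^2p^2e^{-2\varepsilon^2b}.$$
The expected number of slots with $M_{n-h}=b$ is at most $h+1/\rho\le C/\rho$. Summing over $b$ gives at most $Cp^2/\rho\le C\rho h^2$.

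*Case 3: $J_n>(q-2\varepsilon)M_{n-h}$ and $J_n=1$.* Here $M_{n-h}\le b_0:=3/q$. If $\rho hb_0>q/2$, then (19) bounds the contribution by $hb_0\le C\rho h^2$.

Suppose instead that $\rho hb_0\le q/2$. Since $Q_n\ge2$, some stream that changed by slot $n-h$ is still active. So the one recent change occurred in a slot $m+1$ with $M_m\le b_0$ and $Q_m\ge1$. Each such change accounts for at most $h$ slots. By (F2), the expected contribution is at most
$$h\rho b_0\sum_m\mathrm P(M_m\le b_0,\ Q_m\ge1).$$
If $M_m\le b_0$ and $Q_m\ge1$, then either $O_m\ge1$, or $m\in[t,t+h)$ for one of the $\lfloor b_0\rfloor+1$ latest change points $t$. The last display is therefore at most
$$h\rho b_0\Big(\sum_m\mathrm EO_m+(b_0+1)h\Big)\le\frac q2\sum_m\mathrm EO_m+C\rho h^2.$$

Now sum (18) over $n$, and use (8), (16), (17) and the three cases:
$$w\le C(1+\sqrt w)+\Big(1-\frac q2\Big)w+C\Big(\alpha\tau+\frac{\rho\tau^2}K\Big).$$
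Since $w<\infty$, this gives $w\le C(1+\alpha\tau+\rho\tau^2/K)$. By (5), $\langle U\rangle=\langle N\rangle+w\le\tau+C+w$, which proves (ii).

### D. Upper bound in (i)

If $\tau\le n_q/2$, then $\rho\tau\le C$, and (ii) with $\delta=1/2$ implies (i). Assume therefore that $\tau>n_q/2$, so that $1/\rho\le C\tau$. Take $h=\lceil\tau\rceil$. By (15) and (16),
$$W_n\le\min\{A_n,W_n\}+(1-q)O_n+q(M_n-B_n)+\big((1-q)M_{n-h}-M_n\big)^+.\tag{20}$$
The difference $M_n-B_n$ counts the streams with $T_k<n<t_k$. By memorylessness, $\sum_n\mathrm E(M_n-B_n)\le K\alpha/\rho$.

The variable $(1-q)M_{n-h}-M_n$ is a sum of $K$ i.i.d. terms. Each has second moment at most $e^{-d(n-h)^+}$ and mean
$$\mu_n=(1-q)e^{-d(n-h)^+}-e^{-dn}.$$
This mean is positive exactly when $\min\{n,h\}>n_q$. If $h>n_q$ and $n_0=\lfloor n_q\rfloor$, then
$$\sum_n\mu_n^+=(1-q)(h-n_0)+\frac{1-\rho}\rho\big(1-q-e^{-dn_0}\big)\le(1-q)(h-n_0).$$
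The expected positive part of a variable is at most the positive part of its mean plus its standard deviation. So, for any $h$,
$$\frac1K\sum_n\mathrm E\big((1-q)M_{n-h}-M_n\big)^+\le(1-q)(h-n_q)^++1+\frac{h+2/d}{\sqrt K}.$$
Together with (7) and (20), this yields
$$w\le(1-q)\big[(\tau-n_q)^++\langle(U-\tau)^+\rangle\big]+C\mathcal E.\tag{21}$$

To remove the last positive part, note that
$$(D+d)U_k\ge DN_k+dU_k\ge Z_k-d(t_k-1)-|S_k-DN_k|,$$
and that $(L-Z_k)^+\le|\log\rho|+e^{a-Z_k}$. By (3), (4) and (5),
$$(D+d)\langle(\tau-U)^+\rangle\le|\log\rho|+2+\sigma\sqrt{\langle N\rangle}\le C\sqrt\tau.$$
Hence $\langle(U-\tau)^+\rangle\le\langle U\rangle-\tau+C\sqrt\tau$. Inserting this in (21), and (21) in (5), gives
$$(qD+d)(\langle U\rangle-\tau)\le(1-q)D(\tau-n_q)^++C\mathcal E.$$
This is the upper bound in (i). ∎

## Appendix D. Proof of Theorem 4

Implied constants may now depend on $K$ and $\rho$. By Theorem 3(iii), we need only consider procedures with $\mathrm{FDR}\le\alpha$ and $\langle T\rangle=O(a)$. Let $\Delta_i$ be the number of slots with $K_n=K-i$. Then
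$$\mathrm{ADD}=\langle T\rangle+O(1)=F(\mathrm E\Delta)+O(1).$$

### A. A bound for all procedures

Let $\mathcal I$ consist of the first $j$ streams declared, with ties broken arbitrarily. When $K_n=K-i$, exactly $(j-i)^+$ of them are active. Thus
$$\sum_{i<j}c_{ij}\Delta_i\ge\sum_{k\in\mathcal I}(dT_k+DN_k)\ge ja-\sum_{k\in[K]}\big(e^{a-Z_k}+|S_k-DN_k|\big).$$
By (3) and (4),
$$\sum_{i<j}c_{ij}\,\mathrm E\Delta_i\ge ja-O(\sqrt a),\qquad j\in[K].\tag{22}$$
So $\mathrm E\Delta/(a-O(\sqrt a))$ satisfies (9), and $\mathrm{ADD}^*\ge\gamma_K^*a-O(\sqrt a)$.

### B. Equality for MAP procedures

Fix $j$, and let $\nu$ be the last slot with $K_n>K-j$. Put $\zeta_n^{(k)}=\log\lambda^{(k)}_{n\wedge(T_k+1)}\ge\log\rho$.

For $n\le\nu$ with $K_n=K-i$, let $\mathcal I_n$ consist of the $i$ declared streams and the $j-i$ active streams with the largest $\zeta_n^{(k)}$. Break ties in favor of polled streams. Set $\mathcal I_{\nu+1}=\mathcal I_\nu$ and $\Sigma_n=\sum_{k\in\mathcal I_n}\zeta_n^{(k)}$.

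For $n<\nu$, (P2) shows that $\mathcal I_{n+1}$ consists of the same $i$ declared streams and the $j-i$ streams with the largest $\zeta_{n+1}^{(k)}$ among those active in slot $n$. Hence $\Sigma_{n+1}\ge\sum_{k\in\mathcal I_n}\zeta_{n+1}^{(k)}$ for all $n\le\nu$. By (2),
$$\Sigma_{n+1}-\Sigma_n\ge(j-i)d+\sum_{k\in\mathcal I_n}\ell_n^{(k)}.$$
By (P1), exactly $\min\{j-i,m_i\}$ members of $\mathcal I_n$ are polled. For $n\ge t^*=\max_kt_k$, the right side therefore has mean $c_{ij}$, given $\mathcal F_{n-1}$ and the change points. Summing over $t^*\le n\le\nu$ and using $\mathrm Et^*=O(1)$, we get
$$\sum_{i<j}c_{ij}\,\mathrm E\Delta_i\le j\,\mathrm E\max_{k,n}\zeta_n^{(k)}+O(1).$$
By (P3) and (2), this maximum is at most $a+O(1)+\max_{k,n}(\ell_n^{(k)})^+$. Since $\mathrm E_0(\ell^+)^2\le\mathrm E_1\ell^2$,
$$\mathrm E\max_{k,n}(\ell_n^{(k)})^+\le\big(K\langle T\rangle\,\mathrm E_1\ell^2\big)^{1/2}=O(\sqrt a).$$
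So (22) is an equality up to $O(\sqrt a)$ for every $j$. Inverting the triangular system gives $\mathrm E\Delta=az^\circ+O(\sqrt a)$, and hence $\mathrm{ADD}=\gamma_Ka+O(\sqrt a)$.

### C. A procedure attaining $\gamma_K^*$

Let $z$ solve the linear program, and put $b_k=z_0+\dots+z_{k-1}$. We first find numbers $x_{ki}\in[0,z_i]$, for $i<k$, such that
$$\sum_{k>i}x_{ki}\le m_iz_i,\qquad db_k+D\sum_{i<k}x_{ki}\ge1.\tag{23}$$
As in Horn [18], this is a flow problem. Phase $i$ supplies at most $m_iz_i$, it can send at most $z_i$ to each stream $k>i$, and stream $k$ demands $(1-db_k)^+/D$. By the max-flow min-cut theorem, the demands can be met if every $\mathcal I\subseteq[K]$ satisfies
$$\sum_iz_i\big(dj_i+D\min\{j_i,m_i\}\big)\ge|\mathcal I|,\qquad j_i=\#\{k\in\mathcal I:k>i\}.$$
This follows from (9), because $j_i\ge(|\mathcal I|-i)^+$.

Fix $\varepsilon>0$ and let $a'=(1+\varepsilon)a$. Run phases $i=0,\dots,K-1$, where phase $i$ lasts $\lceil a'z_i\rceil$ slots. In phase $i$, poll each stream $k>i$ exactly $\lfloor a'x_{ki}\rfloor$ times. Assign these polls to the slots cyclically, one stream after another, as in McNaughton [19]. Then no stream is polled twice in a slot, and no slot has more than $m_i$ polls.

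At the end of phase $k-1$, declare stream $k$ if its posterior is at least $1-\alpha/2$. Otherwise declare it at slot $H$, the larger of $\lceil\log(2/\alpha)/d\rceil$ and the total length of the phases. At least $K-i$ streams are active in phase $i$, so the polling constraint holds. Also,
$$\mathrm P(T_k<t_k)\le\alpha/2+\mathrm P(t_k>H)\le\alpha.$$

By (10), (23) and the law of large numbers, the log-odds of stream $k$ at the end of phase $k-1$ exceed $(1+\varepsilon/2)a$ with probability tending to one. Since $H=O(a)$,
$$\langle T\rangle\le\frac{a'}K\sum_kb_k+o(a)=(1+\varepsilon)\gamma_K^*a+o(a).$$
Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] E. Nitzan, T. Halme, and V. Koivunen, "Bayesian methods for multiple change-point detection with reduced communication," arXiv:2003.11062, 2020.

[2] A. N. Shiryaev, "On optimum methods in quickest detection problems," *Theory Probab. Appl.*, vol. 8, 1963.

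[3] A. G. Tartakovsky and V. V. Veeravalli, "General asymptotic Bayesian theory of quickest change detection," *Theory Probab. Appl.*, vol. 49, 2005.

[4] J. Chen, W. Zhang, and H. V. Poor, "A false discovery rate oriented approach to parallel sequential change detection problems," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] Y. Chen and X. Li, "Compound sequential change-point detection in parallel data streams," arXiv:1909.05903, 2019.

[6] Z. Lu, Y. Chen, and X. Li, "Optimal parallel sequential change detection under generalized performance measures," arXiv:2206.08435, 2022.

[7] S. Dandapanthula and A. Ramdas, "Multiple testing in multi-stream sequential change detection," arXiv:2501.04130, 2025.

[8] T. Halme and V. Koivunen, "Multi-stream quickest change detection: Foundations and recent advances," arXiv:2604.18008, 2026.

[9] T. Banerjee and V. V. Veeravalli, "Data-efficient quickest change detection with on-off observation control," arXiv:1105.1361, 2011.

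[10] J. Geng, E. Bayraktar, and L. Lai, "Bayesian quickest change point detection with sampling right constraints," arXiv:1309.5396, 2013.

[11] Q. Xu, Y. Mei, and G. V. Moustakides, "Optimum multi-stream sequential change-point detection with sampling control," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[12] C. R. Doss and Q. Zhu, "Active sampling for change-point detection," arXiv:2612.02773, 2026.

[13] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection with sampling constraints," arXiv:2111.09989, 2021.

[14] Y. Xing and G. Fellouris, "Active sequential signal detection with asynchronous decisions," arXiv:2604.04755, 2026.

[15] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

[16] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

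[17] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, vol. 49, 1962.

[18] W. A. Horn, "Some simple scheduling algorithms," *Naval Res. Logist. Quart.*, vol. 21, 1974.

[19] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, vol. 6, 1959.
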